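# The Depth of Transformer Neural Processes at Unlimited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Can width replace depth in a Transformer Neural Process (TNP)? We determine the number of self-attention layers needed to approximate Gaussian process posterior means uniformly, in high input dimension, when the width is unlimited and the attention scores and decoder are arbitrary continuous functions. Take the kernel $\langle x,x'\rangle^r$ and an encoder of degree $p$ in $x$. Let $T=\sqrt\kappa\log(1/\varepsilon)$, where $\kappa$ is the condition number and $\varepsilon\le1/\kappa$ is the accuracy. The optimal depth is $\Theta(T)$ if $p<r$, is $\log_3T+O(1)$ if $r\le p<2r$, and is zero if $p\ge2r$. For a linear embedding and the quadratic kernel, the optimal error decays at exactly the Chebyshev rate per layer. The lower bounds assume no rotational symmetry, differentiability, norm bound or finite precision. They combine a Borsuk–Ulam theorem with a chain of parity gadgets.

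## 1 Introduction

Neural Processes (Garnelo et al., 2018) learn a map from a context set to predictions, and are often trained to imitate Gaussian Process (GP) inference. Transformer Neural Processes (Nguyen and Grover, 2022) let context points communicate through self-attention. Their layers can therefore run an iterative solver for the kernel system.

Young (2026) proposes that $\Theta(\sqrt\kappa\log(1/\varepsilon))$ layers are necessary and sufficient for this task at any width. The lower-bound argument there writes the Jacobian in the labels as a polynomial in the attention matrix. Its coefficients depend on the context locations, but they are held constant while the kernel matrix varies. An additional hypothesis is unavoidable. A wide nonlinear encoder makes pooling injective on contexts of bounded size (Amir et al., 2023), after which a decoder can compute the posterior directly.

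This leaves a question: *when can a wide TNP beat Chebyshev iteration, and by how much?*

We answer it for polynomial kernels and polynomial encoders, including the usual linear token embedding. If the encoder has lower degree than the kernel, the proposed depth bound holds at every width and for every choice of weights. For the quadratic kernel we obtain the optimal rate, about $\frac12\sqrt\kappa\log(1/\varepsilon)$ layers, which is twice the proposed lower bound. Once the encoder reaches the degree of the kernel, the depth falls exponentially, and we determine it up to an additive constant. At twice that degree, self-attention becomes unnecessary. The same method separates consecutive depths at unlimited width and gives a polynomial depth lower bound for the RBF kernel.

## 2 Related Work

Many constructions show that attention can implement a linear solver. For linear regression these include gradient descent and its covariate-updating variant GD++ (von Oswald et al., 2023), and Newton iteration (Fu et al., 2024). For GP regression, Kang et al. (2026) and Yan et al. (2026) implement Richardson iteration. Our logarithmic construction has the cubic form of GD++. It nests Chebyshev polynomials, an idea used for Newton inversion by Pan and Schreiber (1991).

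The closest lower bounds are those of Gatmiry et al. (2024). For linear regression with *linear* attention, they obtain depth bounds of order $\log\kappa$ for unrestricted weights and $\sqrt\kappa$ for restricted weights. Such networks compute polynomials of bounded degree. Ours do not, because they have softmax normalization and arbitrary continuous scores, gates and decoders. The depth bounds of Sanford et al. (2024), which are conditional, and of Chen et al. (2024), which concern causal models, restrict width and precision. Oracle bounds for linear systems (Dereziński et al., 2026) restrict access to matrix-vector products, whereas a TNP can read and transmit the locations themselves.

Our hard contexts combine the chain quadratic of Nesterov (2004) with the parity gadgets of Cai, Fürer and Immerman (1992). Fürer (2001) used such gadgets to bound the number of rounds of Weisfeiler–Leman refinement. Joshi et al. (2023) observed that symmetric point sets defeat equivariant networks of low tensor order. A general TNP is not equivariant, and we remove that requirement topologically. Borsuk–Ulam arguments have been used for the width of Deep Sets (Wagstaff et al., 2022) and for finding rotations that equalize given functions (Bukh and Karasev, 2014). We apply one to the scalar coefficients of a forward pass, whose number does not depend on the width.

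## 3 Preliminaries

**Regression problem.** A context is a finite multiset $C=\{(x_i,y_i)\}$. Its locations and the target $x_*$ lie in the unit ball of $\mathbb R^d$. Fix $r\ge1$ and let $k(x,x')=\langle x,x'\rangle^r$. Let $\Phi$ have rows $\phi(x_i)=x_i^{\otimes r}$, and put $G=\Phi\Phi^\top$. For $\kappa>1$ and noise variance $\sigma^2=1/(\kappa-1)$, the posterior mean is

$$\mu(x_*|C)=k(x_*,X_C)(G+\sigma^2I)^{-1}y_C .$$

A context is *admissible* if $\|G\|\le1$ and $\|y_C\|_2\le1$. The condition number of $G+\sigma^2I$ is then at most $\kappa$.

**Transformer Neural Process.** Each context token starts in the state $h(x_i,y_i)\in\mathbb R^m$. The target token starts in $h(x_*,\bot)$, where $\bot$ is a special label. The network has *degree $p\ge1$* if $h(\cdot,y)$ is a polynomial of degree at most $p$ for each $y$. A round updates every token by

$$\beta^\nu_{ij}=\frac{e^{s_\nu(h_i,h_j)}}{\delta_\nu+\sum_{j'}e^{s_\nu(h_i,h_{j'})}},\qquad
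\bar h_i=W_0h_i+\sum_{\nu=1}^H\sum_j\beta^\nu_{ij}W_\nu h_j,$$

$$h_i\leftarrow\bar h_i+\sum_{\nu=1}^H\psi_\nu(\bar h_i)(U_\nu\bar h_i+u_\nu).$$

The sums over $j,j'$ range over the context only. The scores $s_\nu$ and the gates $\psi_\nu$ are arbitrary continuous real functions. The matrices $W_\nu,U_\nu$ and vectors $u_\nu$ are arbitrary, and all of these may change between rounds. The choice $\delta_\nu=0$ gives ordinary softmax, and $\delta_\nu=1$ adds a null token.

A TNP of *depth $L$* runs $L+1$ rounds, the last serving as cross-attention, and applies a continuous decoder to the target state. The width $m$ is unrestricted.

This model contains the TNP of Young (2026), with arbitrary query and key networks, whenever the encoder is polynomial and the cross-attention values are linear. The gates also cover layer normalization and feed-forward blocks of any hidden size whose output projection has rank at most $H$.

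**Minimax error.** Fix $r$, $p$, $\kappa$ and $H\ge4$. Define

$$E_L=\sup_{n,d}\ \inf_F\ \sup_{C,x_*}|F(C,x_*)-\mu(x_*|C)|.$$

Here $F$ ranges over TNPs of depth $L$ and degree $p$, and $C$ over admissible contexts of size at most $n$ in dimension $d$. We write $\rho(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

## 4 Constructions

**Proposition 1 (Upper Bounds).**

(a) For every $p\ge1$, $E_L\le\sqrt\kappa\,\rho(\kappa)^{L+1}$.

(b) If $p\ge r$ and $L\ge1$, then $E_L\le\sqrt\kappa\,\rho(\kappa)^{3^{L-1}}$.

(c) If $p\ge2r$, then $E_0=0$.

Part (a) evaluates a Chebyshev approximation of the inverse, following the proposal of Young (2026). Part (c) pools sufficient statistics, as in the linear regression example of that paper. In part (b) the tokens hold the features $\phi(x_i)$, and each layer triples the degree of a Chebyshev polynomial. Proofs appear in Appendix A.

## 5 Lower Bounds at Unlimited Width

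### 5.1 Parity Chains

Divide the coordinates $\mathcal I=\{0,\dots,M\}\times\{1,\dots,r\}$ into *blocks* $0,\dots,M$. For $\xi\in\{\pm1\}^r$, let $\chi(\xi)=\prod_i\xi_i$.

**Definition 2 (Parity Chain).** The chain of length $M$ and scale $\alpha$ is the context in $\mathbb R^{\mathcal I}$ formed by classes $\mathcal V_0,\dots,\mathcal V_M$.

- Class $\mathcal V_j$ has one token for each pair $(\xi,\xi')$ with $\chi(\xi)\chi(\xi')=-1$. Its location is $\alpha\xi$ on block $j-1$, $\alpha\xi'$ on block $j$, and zero elsewhere. For $j=0$ the first part is dropped.
- The labels are a fixed multiple of $\chi(\xi')$ on $\mathcal V_0$, and zero on the other classes.

The targets form a further class $\mathcal V_{M+1}$. They equal $\xi/\sqrt r$ on block $M$ and zero elsewhere, and have *parity* $\chi(\xi)$.

The posterior mean carries the labels along the chain and takes opposite values at targets of opposite parity. A shallow network cannot follow it, provided the chain is suitably rotated.

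**Theorem 3 (Indistinguishability).** There is a constant $C_r$ with the following property. Let $F$ be a TNP on $\mathbb R^d$ of depth $L$, degree $p$ and any width. Suppose that either

(a) $p<r$, $M=L+1$ and $d\ge C_rH(L+1)^3$, or

(b) $p<2r$, $M=3^{L+1}$ and $d\ge H2^{C_rM}$.

Then there is a linear isometry $Q:\mathbb R^{\mathcal I}\to\mathbb R^d$ such that, on the image of the chain under $Q$, the network gives the same prediction at two targets of opposite parity. This also holds when every context token is repeated the same number of times.

*Proof sketch.* There are three steps.

*(1) Freezing the scalars.* A Borsuk–Ulam theorem gives a $Q$ for which no score, gate or prediction changes when columns of $Q$ change sign.

*(2) Low degree.* With the scalars frozen, every state is a polynomial of degree at most $p$ in these signs, whatever the width.

*(3) Slow propagation.* By symmetry, a token can depend on a block other than its own only through the product of all $r$ signs in that block. If $p<r$, no such product fits in a monomial, and information advances one link per round. If $p<2r$, at most one fits, and the reach of a token at most triples per round. The full proof is in Appendix B. ∎

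### 5.2 The Three Regimes

Put $c_1=c_2=\frac14$ and $c_r=r!/(2(3r)^r)$ for $r\ge3$. Let $\kappa_r=1+4c_r(\kappa-1)$, so that $\kappa_1=\kappa_2=\kappa$.

**Theorem 4 (Depth Lower Bound).**

(a) If $p<r$, then $E_L\ge\rho(\kappa_r)^{L+2}$.

(b) If $p<2r$, then $E_L\ge\rho(\kappa_r)^{3^{L+1}+1}$.

The bounds already hold in the dimensions of Theorem 3, on contexts with $O_r(M)$ points.

For the quadratic kernel and a linear embedding, Proposition 1 and Theorem 4 give

$$\rho(\kappa)^{L+2}\le E_L\le\sqrt\kappa\,\rho(\kappa)^{L+1}.$$

Thus no choice of width, weights or attention scores improves the Chebyshev rate.

**Corollary 5 (Optimal Depth).** Let $\kappa\ge2$, $0<\varepsilon\le1/\kappa$ and $T=\sqrt\kappa\log(1/\varepsilon)$. The least $L$ with $E_L\le\varepsilon$ satisfies

$$L+1=\begin{cases}\Theta_r(T),&p<r,\\ \log_3T+O_r(1),&r\le p<2r,\\ 1,&p\ge2r.\end{cases}$$

*Proof.* Combine Proposition 1 and Theorem 4 with the inequalities $2/\sqrt u\le\log(1/\rho(u))\le2/\sqrt{u-1}$, valid for $u>1$. ∎

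The case $p=r=1$ is in-context ridge regression with a linear embedding. Its optimal depth is $\frac12\log_3\kappa+\log_3\log(1/\varepsilon)+O(1)$.

## 6 The Depth Hierarchy and the RBF Kernel

Young (2026) argues for a strict separation of consecutive depths under position-based attention with scalar value weights. Theorem 3 gives a separation without either restriction.

**Corollary 6 (Strict Hierarchy).** Let $p<r$ and $L\ge0$. On admissible contexts of bounded size, TNPs of depth $L+1$ approximate the map $k(x_*,X_C)G^{L+1}y_C$ arbitrarily well. For sufficiently large $n$ and $d$, the error of TNPs of depth $L$ is bounded away from zero, uniformly over all widths.

Theorem 3 does not refer to the kernel, so it also applies beyond polynomial kernels.

**Proposition 7 (RBF Kernel).** For each $p$ there are $\varepsilon_p,C'_p>0$ such that the following holds for the kernel $e^{-\|x-x'\|^2/2}$ with unit noise. If $d\ge C'_pH(L+1)^3$, every TNP of depth $L$ and degree $p$ errs by at least $\varepsilon_p$ on some context with labels in $[-1,1]$ and at most $C'_p(L+1)^{2p+6}$ points.

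The depth must therefore grow polynomially with the context size, even at constant accuracy. We have not optimized this exponent. Both proofs appear in Appendix C.

## 7 Discussion

Table 1 collects the results. Extra width helps only when the encoder fills it with features of sufficiently high degree.

| Encoder degree | Optimal depth | Matching construction |
|---|---|---|
| $p<r$ | $\Theta(\sqrt\kappa\log\frac1\varepsilon)$ | Chebyshev polynomial applied to labels |
| $r\le p<2r$ | $\log_3(\sqrt\kappa\log\frac1\varepsilon)+O(1)$ | Nested Chebyshev updates of features |
| $p\ge2r$ | $0$ | Pooled sufficient statistics |

*Table 1: Depth for the kernel $\langle x,x'\rangle^r$ at unlimited width.*

The results have several limits. They concern worst-case error, and the hard rotation depends on the network, so they say nothing about average error under a fixed prior. The number of heads and gates must be small compared with the input dimension. This excludes full-rank nonlinear feed-forward blocks, as it must, since such a block could replace the encoder by one of degree $2r$. The tokens carry no index encodings, and the upper bounds use a null token.

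The input dimension required is polynomial in the chain length in Theorem 3(a), but exponential in Theorem 3(b). Whether polynomial dimension suffices in (b) remains open, as does the exact rate per layer for $r\ge3$.

## Appendix A: Upper Bound Proofs

*Proof of Proposition 1.*

*Step 1: Signed attention.* Let $b_{ij}$ be a continuous function of $(h_i,h_j)$. Take two heads with a null token and scores $\log\eta\pm\tau b_{ij}$. Their difference, divided by $2\eta\tau$, tends to $\sum_jb_{ij}Wh_j$ as first $\eta\to0$ and then $\tau\to0$. The convergence is uniform for bounded states and at most $n$ tokens, and it persists under finitely many compositions. Since $E_L$ is defined by an infimum and $H\ge4$, we may use two such signed updates per round.

*Step 2: The polynomial.* Let $T_N$ be the Chebyshev polynomial of degree $N$, and put

$$R(\lambda)=\frac{T_N(2\lambda-1)}{T_N(-2\sigma^2-1)},\qquad q(\lambda)=\frac{1-R(\lambda)}{\lambda+\sigma^2}.$$

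Then $q$ is a polynomial of degree $N-1$. Since $1+2\sigma^2=(\kappa+1)/(\kappa-1)$, we have $|R|\le2\rho(\kappa)^N$ on $[0,1]$. Suppose the context tokens hold $z=q(G)y_C$ and the last round returns $k(x_*,X_C)z$. The error is

$$|\phi(x_*)^\top\Phi^\top(G+\sigma^2I)^{-1}R(G)y_C|
\le2\rho(\kappa)^N\sup_{\lambda\ge0}\frac{\sqrt\lambda}{\lambda+\sigma^2}\le\sqrt\kappa\,\rho(\kappa)^N .$$

*Part (a).* Keep $x_i$ and $y_i$ in the state. One layer performs $z\leftarrow Gz+ay_C$ for any constant $a$. Horner's rule therefore gives $N=L+1$.

*Part (b).* The encoder supplies $\Phi_0=\Phi$. Layer $\ell+1$ computes and stores

$$\Phi_{\ell+1}=4\Phi_\ell\Phi_\ell^\top\Phi_\ell-3\Phi_\ell .$$

Then $\Phi_\ell\Phi_\ell^\top=v_\ell(G)$, where $v_0(\lambda)=\lambda$ and $v_{\ell+1}=v_\ell(4v_\ell-3)^2$. The identity $T_3(2v-1)=2v(4v-3)^2-1$ gives $2v_\ell(\lambda)-1=T_{3^\ell}(2\lambda-1)$.

Put $a_\ell=v_\ell(-\sigma^2)$. There is a quadratic $P_\ell$ with $v_{\ell+1}-a_{\ell+1}=(v_\ell-a_\ell)P_\ell(v_\ell)$. For $N=3^J$, telescoping yields

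$$q=\frac{-2}{2a_J-1}\prod_{\ell<J}P_\ell(v_\ell).$$

We also have $\Phi_{\ell+1}\Phi_\ell^\top=4v_\ell(G)^2-3v_\ell(G)$. So $P_\ell(v_\ell(G))$ is a linear combination of $I$, $\Phi_\ell\Phi_\ell^\top$ and $\Phi_{\ell+1}\Phi_\ell^\top$, and the second signed update of layer $\ell+2$ can apply it to $z$. Starting from $z=y_C$, this uses $L=J+1$ layers.

*Part (c).* One head with zero scores and a null token returns $(1+|C|)^{-1}\sum_i(1,\ y_i\phi(x_i),\ \phi(x_i)\phi(x_i)^\top)$. The decoder recovers $\Phi^\top y_C$ and $\Phi^\top\Phi$, and outputs $\phi(x_*)^\top(\Phi^\top\Phi+\sigma^2I)^{-1}\Phi^\top y_C=\mu(x_*|C)$. ∎

## Appendix B: Lower Bound Proofs

### B.1 Sign Changes

The group $\Gamma=\{\pm1\}^{\mathcal I}$ acts coordinatewise on $\mathbb R^{\mathcal I}$. Every vector-valued function on $\Gamma$ has a unique expansion in the monomials $g^B=\prod_{i\in B}g_i$, for $B\subseteq\mathcal I$. *Degree* refers to this expansion.

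Let $\chi_j(\gamma)$ be the product of the signs of $\gamma$ on block $j$, with $\chi_{-1}=1$. Define the set of *links* broken by $\gamma$ as

$$D(\gamma)=\{a\in\{0,\dots,M\}:\chi_a(\gamma)\ne\chi_{a-1}(\gamma)\}.$$

Every set of links occurs in this way, and $D(\gamma\gamma')=D(\gamma)\triangle D(\gamma')$. If $j\notin D(\gamma)$, then $\gamma$ permutes $\mathcal V_j$ and preserves its labels.

Within a class we identify tokens with their locations, since copies have equal states. The blocks on which a token is nonzero are its *own* blocks. The others are *foreign*.

Fix a linear isometry $Q$. In *run $g$*, the network receives each token $x$ at the location $Qgx$, with its original label. All targets can be processed together, because they send nothing. Let $h^\ell_x(g)$ be the state of $x$ after $\ell$ rounds of run $g$. We study the identity

$$h^\ell_x(g\gamma)=h^\ell_{\gamma x}(g)\qquad\text{for all }g\in\Gamma.\tag{1}$$

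It holds whenever $D(\gamma)=\varnothing$. In that case the two runs receive the same labelled multiset, and $x$ in the first occupies the place of $\gamma x$ in the second. The same is true of the intermediate states $\bar h$.

**Lemma 8 (Foreign Blocks).** Let $P$ be a function on $\Gamma$ with $P(g\gamma)=P(g)$ whenever $D(\gamma)=\varnothing$ and $\gamma x=x$. Then each monomial of $P$ contains either all or none of each block foreign to $x$.

*Proof.* Suppose a monomial contains one coordinate of a foreign block and omits another. Flipping these two coordinates fixes $x$, breaks no link, and negates the monomial. Its coefficient is therefore zero. ∎

### B.2 Freezing the Scalars

We use the following Borsuk–Ulam theorem, a special case of the lemma of Volovikov (1996).

**Theorem 9.** Let $\Gamma\cong(\mathbb Z/2)^q$ act freely on a compact $(N-1)$-connected manifold $X$. Let $W$ be a real representation of $\Gamma$ of dimension $N$ with no nonzero fixed vector. Then every continuous equivariant map $X\to W$ has a zero.

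The *scalars* of a run are the scores of all pairs of tokens and the gates of all tokens, in every round, together with the predictions at all targets.

**Lemma 10 (Frozen Scalars).** Under either hypothesis of Theorem 3, there is a $Q$ for which every scalar is the same in all runs. For this $Q$, every state has degree at most $p$ in $g$.

*Proof.* There are $O_r(M)$ distinct tokens, hence $O_r(H(L+1)M^2)$ scalars. Let $X$ be the Stiefel manifold of linear isometries $\mathbb R^{\mathcal I}\to\mathbb R^d$. It is $(d-|\mathcal I|-1)$-connected, and $\Gamma$ acts freely on it by $Q\mapsto Qg$. Each scalar has the form $Z(Qg)$ for a continuous function $Z$ on $X$.

For each $Z$ we select some nonempty sets $B\subseteq\mathcal I$. In case (b), select all of them. In case (a), select those contained in the union of the own blocks of the one or two tokens involved, which gives at most $2^{4r}$ sets. Define

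$$\widehat Z_B(Q)=\frac1{|\Gamma|}\sum_gg^BZ(Qg).$$

Then $\widehat Z_B(Q\gamma)=\gamma^B\widehat Z_B(Q)$. The $N$ selected coefficients thus form an equivariant map into a sum of nontrivial characters. For a suitable $C_r$, the hypothesis on $d$ gives $d\ge|\mathcal I|+N$. By Theorem 9, all selected coefficients vanish at some $Q$.

Suppose that all scalars up to some point of the computation are independent of $g$. Each state computed from them is an affine function of the initial states, with coefficients independent of $g$. Each initial state $h(Qgx,y_x)$ has degree at most $p$ in $g$. Hence so does every state up to that point.

In case (b) every scalar is constant, and the proof is complete. In case (a) we induct along the computation. The current states have degree at most $p<r$. By (1) and Lemma 8, each depends only on the signs in its own blocks. The next scalar is a function of one or two of these states, so its expansion involves only the empty set and selected sets. It is therefore constant. ∎

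Fix this $Q$ for the rest of the proof.

### B.3 Class Sums

Say that $\mathcal V_j$ *ignores* a link $a\ne j$ at time $\ell$ if (1) holds for all $x\in\mathcal V_j$ and all $\gamma$ with $D(\gamma)=\{a\}$. By composition, (1) then holds whenever all links in $D(\gamma)$ are ignored. At time $0$, the class $\mathcal V_j$ ignores every link $a\ne j$.

For round $\ell$, a head with score $s$, a token $x\in\mathcal V_j$ and $0\le i\le M$, put

$$S_{x,i}(g)=\sum_{x'\in\mathcal V_i}e^{s(h^{\ell-1}_x(g),\,h^{\ell-1}_{x'}(g))}\bigl(1,\ h^{\ell-1}_{x'}(g)\bigr),$$

counting multiplicities. The state $h^\ell_x$ is a fixed function of $h^{\ell-1}_x$ and these sums. So (1) passes from time $\ell-1$ to time $\ell$ provided that, for every head and every $i$,

$$S_{x,i}(g\gamma)=S_{\gamma x,i}(g)\qquad\text{for all }g.\tag{2}$$

**Lemma 11 (Class Sums).**

(i) If $\mathcal V_i$ and $\mathcal V_j$ both ignore all links in $D(\gamma)$ at time $\ell-1$, then (2) holds.

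(ii) $S_{x,i}$ has degree at most $p$. Each of its monomials contains all or none of each block foreign to $x$.

*Proof.* For (i), apply (1) to $x$ and to each $x'$, and reindex the sum by $x'\mapsto\gamma x'$. For (ii), the scores are constant and the states have degree at most $p$ by Lemma 10. Part (i) with $D(\gamma)=\varnothing$ supplies the hypothesis of Lemma 8. ∎

### B.4 Propagation

**Lemma 12 (Linear Propagation).** Let $p<r$. At time $\ell$, the class $\mathcal V_j$ ignores every link $a>j$. If $j>\ell$, it also ignores every link $a<j$.

*Proof.* By Lemmas 8, 10 and 11, both $h^\ell_x$ and $S_{x,i}$ depend only on the own blocks of $x$. Let $x\in\mathcal V_j$ and $D(\gamma)=\{a\}$.

If $a>j$, then $\gamma$ has sign product $+1$ on each own block of $x$. It agrees on these blocks with some $\gamma'$ that breaks no link. So $h^\ell_x(g\gamma)=h^\ell_x(g\gamma')=h^\ell_{\gamma x}(g)$.

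For the second claim we induct on $\ell$. Let $j>\ell\ge1$ and $a<j$. Now $\gamma$ has sign product $-1$ on each own block of $x$. Given $i$, choose

$$b=0\ \text{ if }i\ge\ell,\qquad b=j-1\ \text{ if }i<\ell.$$

The class $\mathcal V_i$ ignores $b$ at time $\ell-1$. This follows from the induction hypothesis in the first case and from $b>i$ in the second. The class $\mathcal V_j$ also ignores $b$ at that time, since $b<j$. Choose $\gamma'$ with $D(\gamma')=\{b\}$ that agrees with $\gamma$ on the own blocks of $x$. By Lemma 11(i),

$$S_{x,i}(g\gamma)=S_{x,i}(g\gamma')=S_{\gamma'x,i}(g)=S_{\gamma x,i}(g).$$

This is (2). ∎

**Lemma 13 (Tripling).** Let $p<2r$ and $R_\ell=(3^\ell-1)/2$. At time $\ell$, the class $\mathcal V_j$ ignores every link $a$ with $a>R_\ell$ and $|a-j|>R_\ell$.

*Proof.* We induct on $\ell$. Write $R=R_{\ell-1}$, so that $R_\ell=3R+1$. Let $a$ satisfy the two conditions, let $D(\gamma)=\{a\}$, and let $x\in\mathcal V_j$. If $|i-a|>R$, then (2) follows from Lemma 11(i).

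Suppose $|i-a|\le R$. Put $a^\pm=a\pm(2R+1)$. Both numbers exceed $R$, and both are at distance more than $R$ from $i$ and from $j$. At time $\ell-1$, the two classes therefore ignore $a^-$, and they ignore $a^+$ if $a^+\le M$. Let $J=[a^-,a^+-1]\cap[0,M]$. Since $j\notin[a^-,a^+]$, all blocks in $J$ are foreign to $x$.

Let $\gamma''$ flip one coordinate in each block of $J$. It fixes $x$, and $D(\gamma'')\subseteq\{a^-,a^+\}$. Lemma 11(i) gives $S_{x,i}(g\gamma'')=S_{x,i}(g)$. Since $p<2r$, Lemma 11(ii) shows that each monomial of $S_{x,i}$ contains at most one foreign block. A monomial containing a block of $J$ is thus negated by $\gamma''$, so its coefficient vanishes. Hence $S_{x,i}$ does not depend on the blocks in $J$.

Now let $\gamma'$ flip one coordinate in each block of $J$ with index at least $a$. It fixes $x$, and $D(\gamma\gamma')\subseteq\{a^+\}$. By Lemma 11(i) again,

$$S_{x,i}(g\gamma)=S_{x,i}(g\gamma\gamma')=S_{\gamma x,i}(g).\qquad∎$$

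*Proof of Theorem 3.* At time $L+1$ the target class $\mathcal V_{M+1}$ ignores some link $a$. In case (a), Lemma 12 gives $a=0$. In case (b), $M=2R_{L+1}+1$ and Lemma 13 gives $a=R_{L+1}+1$.

Take a target $x$ and a $\gamma$ with $D(\gamma)=\{a\}$. Then $\chi_M(\gamma)=-1$, so $x$ and $\gamma x$ have opposite parity. By (1), the prediction for $\gamma x$ in run $1$ equals the prediction for $x$ in run $\gamma$. By Lemma 10, this equals the prediction for $x$ in run $1$. ∎

### B.5 The Posterior on a Parity Chain

*Proof of Theorem 4.* Take $\alpha^2=1/8$ for $r\le2$ and $\alpha^2=1/(12r)$ for $r\ge3$. Then all locations lie in the unit ball, and $r!\,2^{2r-1}\alpha^{2r}=c_r$. Let $e_j$ be the unit vector, indexed by context tokens, that equals $\chi(\xi')/\sqrt{2^{2r-1}}$ on $\mathcal V_j$ and zero elsewhere. Take $y_C=e_0$. Isometries do not change the posterior, so we compute in $\mathbb R^{\mathcal I}$.

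*Step 1: Reduction to a path.* Let $\theta_0,\dots,\theta_M$ be the orthonormal symmetric tensors with $\langle\theta_j,x^{\otimes r}\rangle=\sqrt{r!}\prod_ix_{j,i}$. The uniform distribution on $\mathcal V_j$ has density $1-\chi(\xi)\chi(\xi')$ with respect to independent signs. Multiplying this density by $\chi(\xi')$ gives

$$\chi(\xi')\bigl(1-\chi(\xi)\chi(\xi')\bigr)=\chi(\xi')-\chi(\xi).\tag{3}$$

With $\theta_{-1}=0$ and $e_{M+1}=0$, identity (3) and direct evaluation give

$$\Phi^\top e_j=\sqrt{c_r}\,(\theta_j-\theta_{j-1}),\qquad\Phi\theta_j=\sqrt{c_r}\,(e_j-e_{j+1}).\tag{4}$$

*Step 2: Admissibility.* For $r=1$, the $\theta_j$ span the feature space, and (4) gives $\|G\|\le4c_1=1$. For $r\ge3$, each row of $G$ has at most $3\cdot2^{2r-1}$ nonzero entries, each of size at most $6^{-r}$. So $\|G\|\le1$.

For $r=2$, let $A$ be a symmetric matrix. Let $t_j$ and $a_j$ be the trace and the off-diagonal entry of its $j$th diagonal block, and let $A_j$ be its $(j-1,j)$ block. Set $t_{-1}=a_{-1}=0$ and $A_0=0$. On $\mathcal V_j$,

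$$8\,x^\top Ax=(t_{j-1}+t_j)+2\chi(\xi')(a_j-a_{j-1})+2\xi^\top A_j\xi'.$$

The three terms are orthogonal on the eight tokens of $\mathcal V_j$. The mean square of $\xi^\top A_j\xi'$ is $((A_j)_{11}-(A_j)_{22})^2+((A_j)_{12}-(A_j)_{21})^2\le2\|A_j\|_F^2$. Summing over classes,

$$\sum_x(x^\top Ax)^2\le\sum_j\bigl(\tfrac12t_j^2+2a_j^2+\|A_j\|_F^2\bigr)\le\|A\|_F^2.$$

Hence $\|G\|\le1$ in this case too.

*Step 3: Solving the path.* We have $\mu(x_*|C)=\langle w,\phi(x_*)\rangle$, where $(\Phi^\top\Phi+\sigma^2I)w=\sqrt{c_r}\,\theta_0$. By (4), $w=\sum_{j=0}^Mw_j\theta_j$ with

$$w_{j-1}+w_{j+1}=(2+\sigma^2/c_r)w_j,\qquad w_{-1}=c_r^{-1/2},\qquad w_{M+1}=w_M.$$

Define $\omega>0$ by $2\cosh\omega=2+\sigma^2/c_r$, so that $e^{-\omega}=\rho(\kappa_r)$. The solution is proportional to $\cosh(\omega(M+\frac12-j))$. Therefore

$$w_M=c_r^{-1/2}\frac{\cosh(\omega/2)}{\cosh(\omega(M+\frac32))}\ge c_r^{-1/2}\rho(\kappa_r)^{M+1}.$$

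At a target of parity $\pm1$, the posterior mean is $\pm\sqrt{r!\,r^{-r}}\,w_M$. Since $c_r\le r!\,r^{-r}$, its absolute value is at least $\rho(\kappa_r)^{M+1}$. By Theorem 3, the network makes the same prediction at two targets with opposite posterior means. It errs by at least $\rho(\kappa_r)^{M+1}$ at one of them. ∎

## Appendix C: Hierarchy and RBF Proofs

*Proof of Corollary 6.* At depth $L+1$, apply the signed update $z\leftarrow Gz$ of Appendix A in each layer. For depth $L$, use the admissible chain of Appendix B.5 with $M=L+1$. By (4),

$$k(x_*,X_C)G^My_C=\sqrt{c_r}\,(-c_r)^M\langle\theta_M,\phi(x_*)\rangle.$$

This is nonzero, its size does not depend on the network, and its sign changes with the parity of the target. Theorem 3(a) completes the proof. ∎

*Proof of Proposition 7.* Put $r=p+1$ and $M=L+1$. Implied constants depend only on $r$. The RBF kernel has the unit-norm feature map

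$$\phi(x)=e^{-\|x\|^2/2}\bigoplus_{l\ge0}x^{\otimes l}/\sqrt{l!}.$$

Regard $\theta_j$ as an element of the degree-$r$ summand, and let $f=\sum_{j=0}^M\theta_j$. As a function, $f(x)=e^{-\|x\|^2/2}\sum_j\prod_ix_{j,i}$. It vanishes on $\mathcal V_1,\dots,\mathcal V_M$ and is proportional to $\chi(\xi')$ on $\mathcal V_0$. Label the chain by $f$ and repeat each token $N$ times. At a target of parity $\pm1$, $f$ equals $\pm2\varepsilon_p$, where $\varepsilon_p=\frac12e^{-1/2}r^{-r/2}$.

Average $\alpha^{-r}e^{\|x\|^2/2}\chi(\xi')\phi(x)$ over $\mathcal V_j$. By (3), only the degrees $r,r+2,\dots$ survive, and the average is $\theta_j-\theta_{j-1}+O(\alpha^2)$ in norm. Since $f=\sum_j(M+1-j)(\theta_j-\theta_{j-1})$, there is a coefficient vector $v$ with

$$\|f-\Phi^\top v\|=O(M^2\alpha^2),\qquad\|v\|^2=O(M^3\alpha^{-2r}/N).$$

The posterior mean $\hat f$ satisfies $f-\hat f=(\Phi^\top\Phi+I)^{-1}f$. Hence

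$$\|f-\hat f\|\le\|f-\Phi^\top v\|+\tfrac12\|v\|.$$

Choose $\alpha$ to be a small multiple of $1/M$, and then $N$ to be a large multiple of $M^{2r+3}$. The labels lie in $[-1,1]$, and $\|f-\hat f\|\le\varepsilon_p$. The posterior mean is then at least $\varepsilon_p$ at targets of one parity and at most $-\varepsilon_p$ at the others. The context has $O(M^{2r+4})=O(M^{2p+6})$ points, and Theorem 3(a) gives the claim. ∎
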